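\documentclass{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Ex{\mathsf{E}}
\def\Pr{\mathsf{Prob}}
\def\SS{{\mathcal S}}
\def\SO{{\mathcal O}}
\def\ub{\mathbf{u}}
\def\xb{\mathbf{x}}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{When is a single sphere the optimal random quantiser\\ of the spherical measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random quantiser consists of $n$ independent points with a common distribution. For the uniform measure on the unit sphere of $\RR^d$ and the distortion of order $s$, Pronzato and Zhigljavsky found numerically that the best distribution is usually uniform on one concentric sphere. We determine the range of this property for $d\geq3$, $n\geq2$ and $s\geq2$. There are absolute constants $c,C>0$, which we do not compute, such that a single sphere is exactly optimal among all distributions if $s\leq c\,dn^2$ and is not optimal if $s\geq C\,dn^2$. For each $s\geq2$, it is therefore optimal for all but finitely many pairs $(d,n)$ with $d\geq3$. As $n\to\infty$, the transition is sharp, uniformly in $d\geq3$, and takes place at $s\sim\theta_d\,n^2$ with $\theta_d$ explicit. When $n$ is fixed and $s/d\to\infty$, the minimum expected distortion tends to $\Gamma^2((n+1)/2)/\Gamma(n)$, the rescaled marginals of an optimal spherically symmetric distribution become logistic, and no bounded number of spheres suffices.
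\end{abstract}

{\bf keywords:} random quantisation, distortion, equivalence theorem, log-concavity, logistic distribution

\section{Introduction}

The $(\mu,s)$-distortion of $n$ points $\xb_1,\ldots,\xb_n$ of $\RR^d$ is $\Ex\{\min_i\|U-\xb_i\|^s\}$, where $U$ has the target distribution $\mu$. When the points are drawn independently from a distribution $\PP$, they form a random quantiser, with expected distortion $D_{\mu,s}(\PP^{[n]})$. The classical theory \cite{Zador,GL} deals with $n\to\infty$ in fixed dimension. Pronzato and Zhigljavsky \cite{PZ} treat finite $n$. They show that the choice of $\PP$ is a convex problem and characterise its solutions by an equivalence theorem of Kiefer--Wolfowitz type \cite{KW}.

Their first example, and our only target, is the spherical measure: $\mu$ uniform on the unit sphere. Their computations, reported for $d\leq15$ and $s=2,4,10$, indicate that the uniform distribution $\PP_{a^*}$ on the best concentric sphere cannot be improved once $n$ reaches some value $n_*(d,s)$. Below that value, their algorithm adds an atom at the origin \cite[Sect.~3.3.1]{PZ}. They mention that optimality can be proved when $d=3$, $s=2$ and $n\geq3$. To our knowledge, every other case with $n\geq2$ rests on a numerical test, made for one triple $(d,n,s)$ at a time. The earlier version \cite{PZa} optimises within one-parameter families, and the sequel \cite{PZc} applies the numerical test to an approximation of the cube. The Shannon rate-distortion function of $\mu$ is known for $s=2$ \cite{DC}, but it constrains mutual information and does not solve the problem for a given $n$.

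Here we locate the boundary of single-sphere optimality for $d\geq3$, $n\geq2$ and $s\geq2$. Up to absolute constants it is $s=dn^2$. As $n\to\infty$ it is $s\sim\theta_dn^2$, uniformly in $d$, with $\theta_d$ given by \eqref{theta}; see Theorem~\ref{Th:main}. Optimality is meant exactly: below the boundary, the expected distortion of $\PP_{a^*}$ is a lower bound for every random quantiser. For any given $s\geq2$, this covers all but finitely many pairs $(d,n)$ with $d\geq3$. Above the boundary, the optimum differs from its numerical description. It has no atom at the origin (Proposition~\ref{P:atom}). For fixed $n$ and $s/d\to\infty$, it has asymptotically logistic marginals and cannot be carried by a bounded number of spheres (Theorem~\ref{Th:logistic}).

Section~\ref{S:stationary} states the main result and identifies the stationary points of the sensitivity function of \cite{PZ} with means of log-concave densities. This gives conditions under which a stationary point must be a local maximum. Section~\ref{S:large} treats $n\to\infty$, with $d$ and $s$ varying arbitrarily, and Section~\ref{S:fixed} treats fixed $n$. Section~\ref{S:conclusion} lists what remains open.

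\medskip
Throughout, $d\geq3$, $n\geq2$, $s\geq2$ and $N=n-1$. We write $\PP_a$ for the uniform distribution on the sphere $\SS_{d-1}(a)$ of radius $a$ about the origin, so that $\mu=\PP_1$. The standard normal density and c.d.f.\ are $\varphi$ and $\Phi$, and $G$ is a standard normal variable. The letters $c,C$ denote positive absolute constants that may change from line to line; $c_\epsilon$ may depend on $\epsilon$.

\section{Sensitivity function and stationary radii}\label{S:stationary}

\subsection{Definitions and main result}

A distribution is called \emph{optimal} if it minimises $D_{\mu,s}(\PP^{[n]})$ over all probability measures $\PP$ on $\RR^d$. Let $a^*$ be any minimiser of $a\mapsto D_{\mu,s}(\PP_a^{[n]})$, and put
\begin{equation}\label{theta}
h_0=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,,\qquad
\theta_d=\frac{3\,h_0^4}{2h_0^2-d+3}\,.
\end{equation}
Log-convexity of $\Gamma$ gives $2(d-2)/\pi\leq h_0^2\leq2(d-1)/\pi$. Hence $2h_0^2-d+3$ and $\theta_d$ both lie between $cd$ and $Cd$. For instance, $\theta_3=3/2$, $\theta_5=6.075$ and $\theta_d/d\to12/[\pi(4-\pi)]\simeq4.45$.

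\begin{theorem}\label{Th:main}
Let $\mu$ be uniform on $\SS_{d-1}(1)$, with $d\geq3$, $n\geq2$ and $s\geq2$.

(i) There are absolute constants $c,C>0$ such that $\PP_{a^*}$ is optimal if $s\leq c\,dn^2$ and is not optimal if $s\geq C\,dn^2$.

(ii) For every $\epsilon\in(0,1)$ there is an $n_0$, depending only on $\epsilon$, such that, for $n\geq n_0$, $\PP_{a^*}$ is optimal if $s\leq(1-\epsilon)\theta_dn^2$ and is not optimal if $s\geq(1+\epsilon)\theta_dn^2$.
\end{theorem}

Part (ii) is proved in Section~\ref{S:large} and part (i) in Section~\ref{S:fixed}. With $n_*(d,s)$ the least $n\geq2$ for which $\PP_{a^*}$ is optimal, the following is immediate.

\begin{corollary}
For each $s\geq2$, $\PP_{a^*}$ is optimal for all but finitely many pairs $(d,n)$ with $d\geq3$ and $n\geq2$. As $s/d\to\infty$ with $d\geq3$, we have $n_*(d,s)\sim\sqrt{s/\theta_d}$.
\end{corollary}

Fix a unit vector $\ub$, let $Z^{(d)}$ be uniform on $\SS_{d-1}(1)$, and set $Z=\ub^\top Z^{(d)}$. For $\PP$ spherically symmetric, let $T$ be the $s$-th power of the distance from $\ub$ to the nearest of $N$ independent points with distribution $\PP$, independent of $Z^{(d)}$. The expected gain from a further point at radius $\rho$ is
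\begin{equation}\label{S}
S_\PP(\rho)=\Ex\left\{\big(T-\|\ub-\rho Z^{(d)}\|^s\big)_+\right\},
\end{equation}
which is the sensitivity function of \cite{PZ} divided by $n$. We use the following facts from \cite[Th.~3.1 and Remark~3.1]{PZ}. Some optimal distribution is spherically symmetric and supported in the unit ball. A distribution $\PP$ of this kind is optimal if and only if, for $\PP$-almost every $\xb$, the radius $\|\xb\|$ maximises $S_\PP$ over $[0,1]$. Note also that projecting exterior mass onto the unit ball strictly reduces the distortion, so every optimal distribution is supported there.

\begin{proposition}\label{P:atom}
An optimal spherically symmetric distribution has no atom at the origin.
\end{proposition}

\begin{proof}
Suppose that it has one. Then $\Pr\{T=1\}>0$. Put $W=1-\|\ub-\rho Z^{(d)}\|^s=s\rho Z+\SO(\rho^2)$. Separating the cases $T>1$, $T=1$ and $T<1$ in \eqref{S}, we get
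\[
S_\PP(\rho)-S_\PP(0)\geq\Pr\{T>1\}\,\Ex\{W\}+\Pr\{T=1\}\,\Ex\{W_+\}\,.
\]
As $\rho\to0$, the first term is $\SO(\rho^2)$ and the second is positive of order $\rho$. Thus $0$ does not maximise $S_\PP$, a contradiction.
\end{proof}

\subsection{Basic estimates}

The variable $Z$ has variance $1/d$ and the log-concave density
\[
f(z)=(h_0/2)\,(1-z^2)^{(d-3)/2}\,,\qquad|z|<1\,.
\]
Let $F$ be its c.d.f., and define
\[
h=f/F\ \mbox{ on }(-1,\infty)\,,\qquad q(z)=-\frac{f'(z)}{f(z)}=\frac{(d-3)z}{1-z^2}\ \mbox{ on }(-1,1)\,.
\]
Then $h(0)=h_0$, $h=0$ on $[1,\infty)$, and $h'=-h(h+q)$ on $(-1,1)$. Since $F$ is log-concave, $h$ is nonincreasing.

\begin{lemma}\label{L:h}
(a) If $0\leq v\leq v'$, then $h(v')\leq h(v)\exp[-c\sqrt d\,(v'-v)]$.

(b) The function $(1-z^2)h(z)$ is decreasing on $(-1,1)$.

(c) If $|v|\leq1/(4\sqrt d)$ and $0\leq j\leq3$, then $|h^{(j)}(v)|\leq Cd^{(j+1)/2}$. Moreover, $h'(0)=-h_0^2$ and $h''(0)=h_0(2h_0^2-d+3)$.
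\end{lemma}

\begin{proof}
For (a), it is enough that $h+q\geq c\sqrt d$ on $[0,1)$. If $d=3$, then $h\geq1/2$. If $d\geq4$, then $h\geq f\geq c\sqrt d$ on $[0,1/\sqrt d]$, and $q\geq\sqrt d/4$ on $[1/\sqrt d,1)$. For (b), the identity $[(1-z^2)f]'=-(d-1)zf$ gives $(1-z^2)h(z)=-(d-1)\Ex\{Z\mid Z<z\}$. On the interval in (c) we have $F\geq1/4$, so $h\leq C\sqrt d$, and also $|q^{(j)}|\leq Cd^{(j+1)/2}$ for $j\leq2$. The claims follow by differentiating $h'=-h(h+q)$.
\end{proof}

The next lemma collects standard properties of log-concave densities; see, e.g., \cite[Sect.~5]{LV}.

\begin{lemma}\label{L:lc}
There is an absolute $c_0\in(0,1/4]$ with the following property. Let $X$ have a log-concave density $\psi$ on $\RR$, with mean $m$ and standard deviation $\sigma$. Then $\Pr\{X\leq m\}\geq1/\ee$, and
\[
\psi(x)\leq(C/\sigma)\,\ee^{-c|x-m|/\sigma}\ \mbox{ for all }x\,,\qquad
\psi(x)\geq c/\sigma\ \mbox{ for }|x-m|\leq2c_0\sigma\,.
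\]
Consequently, every mode is within $C\sigma$ of $m$, and the one-sided derivatives of $\log\psi$ are at most $C/\sigma$ in absolute value for $|x-m|\leq c_0\sigma$.
\end{lemma}

\subsection{Stationary radii when $\PP$ is uniform on a sphere}

Let $M_n$ be the maximum of $n$ independent copies of $Z$. Then $D_{\mu,s}(\PP_a^{[n]})=\Ex\{(1+a^2-2aM_n)^{s/2}\}$, with derivative
\begin{equation}\label{Dprime}
s\,\Ex\left\{(1+a^2-2aM_n)^{s/2-1}(a-M_n)\right\}
\end{equation}
with respect to $a$. This is negative at $a=0$ and positive for $a\geq1$. Hence $0<a^*<1$, and \eqref{Dprime} vanishes at $a^*$. From now on, $a=a^*$ and $S=S_{\PP_a}$.

On $-1<v<(1+a^2)/(2a)$, define
\[
y(v)=1+a^2-2av\,,\quad w(v)=y(v)^{s/2-1}F(v)^N\,,\quad
\Lambda(v)=Nh(v)-\frac{(s-2)a}{y(v)}\,,
\]
and set $w=0$ elsewhere. The function $w$ is log-concave, and the nonincreasing function $\Lambda$ is the right derivative of $\log w$. For $\rho\in[0,1]$, put
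\[
\kappa=\rho/a\,,\qquad v_\rho(z)=\kappa z+a(1-\kappa^2)/2\,,\qquad V=v_\rho(Z)\,.
\]
Then $\|\ub-\rho Z^{(d)}\|^2=y(V)\geq(1-\rho)^2$, and $T$ is distributed as $y(M_N)^{s/2}$. Therefore
\begin{equation}\label{Sw}
S(\rho)=sa\int w(v)\,\Pr\{V>v\}\,\dd v\,.
\end{equation}
For $\rho<1$, $w$ is Lipschitz on a neighbourhood of the range of $V$, with a derivative that is continuous except possibly at $\pm1$. So $S$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with
\begin{equation}\label{Sder}
S'(\rho)=s\,\Ex\{w(V)(Z-\rho)\}\,,\qquad
S''(\rho)=s\,\Ex\{w'(V)(Z-\rho)^2/a-w(V)\}\,.
\end{equation}

We call $\rho\in(0,1)$ \emph{stationary} if $S'(\rho)=0$. The expression \eqref{Dprime} equals $-nS'(a)$, so $a$ is stationary. Two zeros of $S'$ at which $S''<0$ are separated by a zero at which $S''\geq0$. This gives the principle on which all our optimality proofs rest.

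\begin{lemma}\label{L:principle}
Let $0\leq\rho_1<a$. If $S''(\rho)<0$ at every stationary $\rho>\rho_1$, then $a$ maximises $S$ on $[\rho_1,1]$.
\end{lemma}

Let $\pi_\rho$ be the log-concave probability density proportional to $w(v_\rho(z))f(z)$, and let $\Ex_\rho$ denote expectation when $Z$ has this density. By \eqref{Sder}, $\rho$ is stationary if and only if $\Ex_\rho\{Z\}=\rho$. Integrating the derivative of $(1-z^2)\pi_\rho(z)$, we see that a stationary radius satisfies
\begin{equation}\label{stein}
\Ex_\rho\{(1-Z^2)\,\Lambda(V)\}=(d-1)\,a\,.
\end{equation}
The regimes below are distinguished by the parameter
\[
p=(s+d-5)\,a\geq0\,.
\]
At $\rho=a$ we have $V=Z$ and $y(Z)\geq1-Z^2$, so \eqref{stein} gives $N\Ex_a\{(1-Z^2)h(Z)\}\leq p+2a$. Under $\pi_a$, the event $Z\leq a$ has probability at least $1/\ee$. Lemma~\ref{L:h}(b) and $h\geq f$ then yield
\begin{equation}\label{plower}
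N\sqrt d\,(1-a^2)^{(d-1)/2}\leq C\,(p+2)\,.
\end{equation}

Denote by $\sigma$ and $\tau=\kappa\sigma$ the standard deviations of $Z$ and $V$ under $\pi_\rho$.

\begin{lemma}\label{L:conc}
If $p>0$ and $\rho$ is stationary, then $\tau\leq C\max\{p^{-1},(p\sqrt d)^{-1/2}\}$.
\end{lemma}

\begin{proof}
The mean of $V$ is $\bar v=a(1+\kappa^2)/2>0$, and $y(\bar v)=1-\rho^2$. At $v=v_\rho(z)$, the log-density of $V$ has right derivative $\Lambda(v)-q(z)/\kappa$. This is $Nh(v)$ minus a nondecreasing function, and at $\bar v$ it equals $Nh(\bar v)-p/(1-\rho^2)$. Lemma~\ref{L:lc} therefore gives
\[
Nh(\bar v)\geq p-C/\tau\,,\qquad N[h(\bar v)-h(\bar v+c_0\tau)]\leq C/\tau\,.
\]
By the first inequality, either $\tau\leq2C/p$ or $Nh(\bar v)\geq p/2$. In the latter case, the second inequality and Lemma~\ref{L:h}(a) give $p\tau\min\{1,\tau\sqrt d\}\leq C$.
\end{proof}

\begin{proposition}\label{P:max}
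There is an absolute $c_1>0$ such that a stationary radius $\rho$ satisfies $S''(\rho)<0$ in each of the following cases:
(a) $\rho>1/2$; (b) $d\sigma^2\leq c_1$ and $d\sigma^3\leq c_1\rho$.
\end{proposition}

\begin{proof}
Put $\lambda(z)=\kappa\Lambda(v_\rho(z))$, so that $\pi_\rho'=(\lambda-q)\pi_\rho$ almost everywhere on the support. By \eqref{Sder}, we have to show that $B=\Ex_\rho\{\lambda(Z)(Z-\rho)^2\}<\rho$. Integration by parts and $\Ex_\rho\{Z\}=\rho$ give
\begin{equation}\label{B}
B\leq(1-\rho)^2\pi_\rho(1)+\Ex_\rho\{q(Z)(Z-\rho)^2\}\,.
\end{equation}
Here $\pi_\rho(1)$ is the left limit, which vanishes unless $d=3$.

(a) Let $k=(d-3)/2$. We use the decomposition
\[
\frac{z(z-\rho)^2}{1-z^2}=\frac{(1-\rho)^2}{2(1-z)}-\frac{(1+\rho)^2}{2(1+z)}-z+2\rho
\]
and Jensen's inequality $\Ex_\rho\{1/(1+Z)\}\geq1/(1+\rho)$. They give
\[
B\leq(1-\rho)^2A-k(1-\rho)\,,\qquad A=\pi_\rho(1)+k\,\Ex_\rho\{1/(1-Z)\}\,,
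\]
where the last term is omitted if $k=0$.

We bound $A$ by the classical crossing argument \cite{KN}. Let $g$ be the gamma density with shape $k+1$ and mean $1-\rho$. The ratio $\pi_\rho(1-x)/g(x)$ is log-concave on $(0,\infty)$ and vanishes for $x>2$. It is thus at least $1$ precisely on an interval, with endpoints $x_1<x_2$. The two densities have the same mean, which forces $x_1>0$. If $k=0$, it follows that $\pi_\rho(1)\leq g(0)=1/(1-\rho)$. If $k>0$, let $l$ be the affine function that agrees with $1/x$ at $x_1$ and $x_2$. Then $[1/x-l(x)][\pi_\rho(1-x)-g(x)]\leq0$, and integration gives $\Ex_\rho\{1/(1-Z)\}\leq(k+1)/[k(1-\rho)]$. In both cases $A\leq(k+1)/(1-\rho)$. Hence $B\leq1-\rho<\rho$.

(b) We may assume that $\rho\leq1/2$. For $z\leq3/4$ we have $q(z)\leq3d(\rho+|z-\rho|)$. By Lemma~\ref{L:lc}, this range contributes at most $3d\rho\sigma^2+Cd\sigma^3$ to \eqref{B}. The remaining terms are at most
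\[
\pi_\rho(1)+\int_{3/4}^1q\,\pi_\rho\,\dd z=\pi_\rho(3/4)+\int_{3/4}^1\lambda\,\pi_\rho\,\dd z\,.
\]
If $c_1$ is small, the modes of $\pi_\rho$ lie below $3/4$, so $\lambda\leq\lambda(3/4)\leq q(3/4)\leq2d$ on $[3/4,1)$. The exponential bound of Lemma~\ref{L:lc} shows that the last display is at most $Cd\sigma^3$. Thus $B\leq Cc_1\rho<\rho$ for $c_1$ small enough.
\end{proof}

\begin{corollary}\label{C:max}
Fix $\kappa_1\in(0,1)$. Along any sequence of triples $(d,n,s)$ with $p/\sqrt d\to\infty$ and $\liminf pa>0$, the radius $a$ eventually maximises $S$ on $[\kappa_1a,1]$.
\end{corollary}

\begin{proof}
By Lemma~\ref{L:conc}, uniformly over stationary radii,
\[
d\tau^2\leq C\sqrt d/p\to0\,,\qquad d\tau^3/a\leq C(\sqrt d/p)^{1/2}/(pa)\to0\,.
\]
If $\rho\geq\kappa_1a$, then $\sigma\leq\tau/\kappa_1$. Proposition~\ref{P:max}(b) and Lemma~\ref{L:principle} apply.
\end{proof}

\section{Three asymptotic regimes for $n\to\infty$}\label{S:large}

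In this section, limits are taken along a sequence of triples with $n\to\infty$; both $d$ and $s$ may vary. Every such sequence has a subsequence in one of the following regimes:
\begin{itemize}
\item[(R1)] $p/\sqrt d$ is bounded;
\item[(R2)] $p/\sqrt d\to\infty$ and $\liminf a\sqrt d>0$;
\item[(R3)] $a\sqrt d\to0$.
\end{itemize}

\subsection{The first two regimes: a unique stationary radius}

\begin{proposition}\label{P:R12}
In regimes (R1) and (R2), $s=o(dn^2)$ and $\PP_a$ is eventually optimal.
\end{proposition}

\begin{proof}
If $\rho\leq1/2$ is stationary, then $|Z|\leq3/4$ with $\pi_\rho$-probability at least $c$. This follows from Lemma~\ref{L:lc}, since $\sigma\leq1$. We use this fact in both regimes.

In (R1), inequality \eqref{plower} gives $(1-a^2)^{(d-1)/2}\to0$. If $d\to\infty$ along a subsequence, this forces $a\sqrt d\to\infty$, which is impossible because $p\geq(d-3)a$. So $d$ is bounded, $a\to1$, and $s$ is bounded. Eventually, for all $\rho\leq1/2$, we have $V\leq\kappa+a(1-\kappa^2)/2\leq0.9$ and $y(V)\geq1/4$. Then $\Lambda(V)\geq Nh(0.9)-4s\to\infty$, and \eqref{stein} cannot hold. All stationary radii thus exceed $1/2$. Optimality follows from Proposition~\ref{P:max}(a) and Lemma~\ref{L:principle}.

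In (R2), Lemma~\ref{L:conc} gives $\tau=o(1/\sqrt d)=o(a)$, uniformly over stationary radii. In particular, the modes of $\pi_a$ eventually exceed $7a/8$, so that $\Lambda(7a/8)\geq q(7a/8)\geq0$. Since $y(7a/8)\leq1$, this implies
\begin{equation}\label{R2}
Nh(7a/8)\geq7p/8\,.
\end{equation}
Hence $p\leq CN\sqrt d$, and $s=\SO(dn)$. By \eqref{R2} and Lemma~\ref{L:h}(a),
\[
\Lambda(3a/4)\geq N[h(3a/4)-h(7a/8)]\geq c\,pa\sqrt d\,.
\]
Suppose that some $\rho\leq a/2$ is stationary. Then $V$ has mean at most $5a/8$, so $V\leq3a/4$ with $\pi_\rho$-probability $1-o(1)$. Also, $\Lambda(V)\geq-4(s-2)a\geq-4p$ always. Now \eqref{stein} gives
\[
(d-1)a\geq c\,pa\sqrt d-o(p)=(c-o(1))\,pa\sqrt d\,,
\]
which contradicts $p/\sqrt d\to\infty$. So eventually there is no stationary radius in $(0,a/2]$. Since $pa\to\infty$, the proof of Corollary~\ref{C:max} gives $S''<0$ at all the others. Lemma~\ref{L:principle} with $\rho_1=0$ completes the proof.
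\end{proof}

\subsection{The third regime: competition with the origin}

Let $\xi$ be independent of $Z$, with density proportional to $w$. By \eqref{Sw}, $S$ is proportional to
\[
\widetilde S(\rho)=\Pr\{\xi<v_\rho(Z)\}\,.
\]
In (R3) we shall find that $\widetilde S(a)$ is very close to $1/2$, whereas $\widetilde S(0)=\Pr\{\xi<a/2\}$. The mean of $\xi$ is close to $a$, and its skewness puts the median below the mean. The transition occurs when the median crosses $a/2$.

\begin{proposition}\label{P:R3}
Fix $\epsilon\in(0,1)$. In regime (R3), $\PP_a$ is eventually optimal if $s\leq(1-\epsilon)\theta_dn^2$ along the sequence, and is eventually not optimal if $s\geq(1+\epsilon)\theta_dn^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: scales.} By \eqref{plower}, $p/\sqrt d\to\infty$, and hence $s/d\to\infty$. By Lemmas~\ref{L:lc} and \ref{L:conc}, a mode $z_1$ of $\pi_a$ is $o(1/\sqrt d)$. The equation $\Lambda(z_1)=q(z_1)$ and Lemma~\ref{L:h}(c) give
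\begin{equation}\label{asize}
p\sim sa\sim Nh_0\,.
\end{equation}
It follows that $\Lambda(0)=o(N\sqrt d)$. For $j=1,2,3$, uniformly on $|v|\leq1/(4\sqrt d)$, it also follows that
\[
\Lambda^{(j)}(v)=Nh^{(j)}(v)+o(Nd^{(j+1)/2})\,.
\]
So $\Lambda$ vanishes at some $v^\circ=o(1/\sqrt d)$. Set $\omega=|\Lambda'(v^\circ)|^{-1/2}$ and $\gamma=\omega^3\Lambda''(v^\circ)$. Lemma~\ref{L:h}(c) and \eqref{asize} give
\begin{equation}\label{scales}
\omega\sim\frac1{h_0\sqrt N}\,,\qquad
\gamma\sim\frac{2h_0^2-d+3}{h_0^2\sqrt N}\,,\qquad
\frac{a/2}{\omega\gamma/6}\sim\frac{\theta_dn^2}{s}\,.
\end{equation}
In particular, both $\gamma$ and $\omega\sqrt d$ are of exact order $N^{-1/2}$.

\emph{Step 2: the distribution of $\xi$.} For $|x|\leq N^{1/8}$, Taylor's formula gives
\[
\log[w(v^\circ+\omega x)/w(v^\circ)]=-x^2/2+\gamma x^3/6+\SO(x^4/N)\,.
\]
For larger $|x|$, the left-hand side is at most $-N^{1/8}|x|/3$, by concavity. Hence $(\xi-v^\circ)/\omega$ has density $\varphi(x)(1+\gamma x^3/6)+\SO(\ee^{-|x|}/N)$, uniformly on $\RR$. Its mean is $\gamma/2+\SO(1/N)$, and its c.d.f.\ is
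\begin{align}
Q(x)&=\Phi(x)-(\gamma/6)(x^2+2)\varphi(x)+\SO(\ee^{-|x|}/N)\nonumber\\
&=\Phi(x-\gamma/3)-(\gamma/6)x^2\varphi(x)+\SO(\ee^{-|x|}/N)\,.\label{Q}
\end{align}
For $x>0$, the error bound is obtained by integrating over $(x,\infty)$.

Stationarity of $a$ means that $\Ex\{(\xi-a)f(\xi)\}=0$. Moreover,
\begin{equation}\label{flat}
|1-f(v)/f(0)|\leq d\,v^2\qquad\mbox{for all }v\in\RR\,.
\end{equation}
So $\eta=\Ex\{\xi\}-a$ satisfies
\[
|\eta|\leq d\,\Ex\{|\xi-a|\,\xi^2\}\leq Cd\,(\omega+|\eta|)(\omega^2+a^2+\eta^2)\,.
\]
Each of $\omega$, $a$ and $\eta$ is $o(1/\sqrt d)$. The terms containing $\eta$ can therefore be absorbed in the left-hand side, which leaves $\eta=\SO(\omega/N)+o(a)$. Consequently,
\begin{equation}\label{Delta}
\Delta:=v^\circ+\frac{\omega\gamma}3-\frac a2=(1+o(1))\,\frac a2-(1+o(1))\,\frac{\omega\gamma}6\,.
\end{equation}
Finally, $\widetilde S(a)=1-\Ex\{F(\xi)\}$, and \eqref{flat} gives, eventually,
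\begin{equation}\label{Sa}
|\widetilde S(a)-1/2|\leq f(0)\left[|\Ex\{\xi\}|+d\,\Ex\{|\xi|^3\}\right]\leq C\,(a\sqrt d+N^{-3/2})\,.
\end{equation}

\emph{Step 3: $s\geq(1+\epsilon)\theta_dn^2$.} By \eqref{scales} and \eqref{Delta}, $a\sqrt d=\SO(1/N)$ and $c_\epsilon N^{-1/2}\leq-\Delta/\omega\leq CN^{-1/2}$. Then \eqref{Q} gives
\[
\widetilde S(0)=Q(\gamma/3-\Delta/\omega)=\Phi(-\Delta/\omega)+\SO(1/N)\geq1/2+c_\epsilon N^{-1/2}\,.
\]
By \eqref{Sa}, $\widetilde S(a)=1/2+\SO(1/N)$. So $S(0)>S(a)$ eventually, and $\PP_a$ is not optimal.

\emph{Step 4: $s\leq(1-\epsilon)\theta_dn^2$.} Now \eqref{scales} and \eqref{Delta} give
\[
\Delta\geq c_\epsilon a\,,\qquad a\geq c\,\omega/\sqrt N\,,\qquad a\sqrt d\geq c/N\,.
\]
We use $v_\rho(Z)\leq a/2+\kappa Z$ and drop the negative term in \eqref{Q}. For every $\kappa\in[0,1]$, we obtain
\begin{equation}\label{small}
\widetilde S(\rho)\leq\Pr\{\kappa Z-\omega G>\Delta\}+(C/N)\,\Ex\{\ee^{-|\kappa Z-\Delta|/\omega}\}\,,
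\end{equation}
with $G$ independent of $Z$. The variable $\kappa Z-\omega G$ is symmetric and log-concave, with standard deviation $b=(\omega^2+\kappa^2/d)^{1/2}$. By Lemma~\ref{L:lc}, the first term of \eqref{small} is at most $1/2-c\min\{1,\Delta/b\}$. Since $f\leq\sqrt d$, the second is at most
\[
(C/N)\min\{1,\omega\sqrt d/\kappa\}\leq C\omega/(Nb)\,.
\]
This is $o(\min\{1,\Delta/b\})$ uniformly in $\kappa$, because $\omega\leq b$ and $\Delta\geq c_\epsilon\omega/\sqrt N$.

Fix $\kappa_1\in(0,1)$. Eventually $b\sqrt d\leq2\kappa_1$ for all $\kappa\leq\kappa_1$, and then
\[
1/2-\widetilde S(\rho)\geq c_\epsilon\min\{1,a\sqrt d/\kappa_1\}=c_\epsilon\,a\sqrt d/\kappa_1\,.
\]
On the other hand, $1/2-\widetilde S(a)\leq Ca\sqrt d$ by \eqref{Sa}. Taking $\kappa_1$ small in terms of $\epsilon$, we get $S<S(a)$ on $[0,\kappa_1a]$. By \eqref{asize}, $pa\geq c$, so Corollary~\ref{C:max} covers $[\kappa_1a,1]$. Hence $\PP_a$ is optimal.
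\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}(ii)]
If the statement failed for some $\epsilon$, there would be a sequence of counterexamples with $n\to\infty$. We could take them all on the same side of the threshold and in one of the three regimes. As $\theta_d\geq cd$, Proposition~\ref{P:R12} excludes (R1) and (R2). Proposition~\ref{P:R3} excludes (R3).
\end{proof}

\section{A fixed number of points}\label{S:fixed}

\subsection{$s/d\to0$: the normal limit}

Put $h_\infty=\varphi/\Phi$. By \cite{Sampford}, $h_\infty$ is convex and $-1<h_\infty'<0$. Thus $x+h_\infty(x)=-(\log h_\infty)'(x)$ is positive and increasing, and $\log h_\infty$ is concave. Let
\[
\alpha=nN\int\varphi^2\,\Phi^{N-1}\,\dd x
\]
be the expected maximum of $n$ independent standard normal variables. The next lemma is the analogue of Proposition~\ref{P:max} for $d=\infty$, and it holds at every radius.

\begin{lemma}\label{L:gauss}
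Let $n\geq2$, $\kappa\geq0$ and $Y=\kappa G+\alpha(1-\kappa^2)/2$. If
\begin{equation}\label{G1}
N\,\Ex\{\varphi(Y)\Phi^{N-1}(Y)\}=\alpha\,\Ex\{\Phi^N(Y)\}\,,
\end{equation}
then $\kappa>0$ and
\begin{equation}\label{G2}
\Ex\left\{\varphi(Y)\Phi^{N-1}(Y)\,[(G-\kappa\alpha)^2-1]\right\}<0\,.
\end{equation}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{num}
N\,h_\infty(\alpha/2)>\alpha\,.
\end{equation}
For $n\leq11$, this follows from the tabulated values of $\alpha$ \cite{Harter}:
\[
\begin{array}{l|cccc}
n&2&3&4,5&6,\ldots,11\\\hline
\mbox{upper bound on }\alpha&0.57&0.85&1.2&1.6\\
\mbox{lower bound on }h_\infty(\alpha/2)&0.62&0.54&0.45&0.36
\end{array}
\]
For $n\geq12$, use $\alpha\leq\sqrt{2\log n}$, $h_\infty\geq\varphi$ and $(n-1)n^{-1/4}>2\sqrt{\pi\log n}$. Inequality \eqref{num} excludes $\kappa=0$ in \eqref{G1}.

For $t\in[0,1]$, let $\nu_t$ be the distribution of $G$ reweighted by $\Phi^N(Y)h_\infty^t(Y)$. Denote its mean by $m_t$ and its variance by $\sigma_t^2$, and put $\varrho=\kappa\alpha$. Then \eqref{G2} reads
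\begin{equation}\label{G3}
\sigma_1^2+(\varrho-m_1)^2<1\,.
\end{equation}

Suppose that $N=1$. Put $u=\sqrt{1+\kappa^2}$ and $x=\alpha(1-\kappa^2)/(2u)\leq\alpha/2$, where $\alpha=1/\sqrt\pi$. Equation \eqref{G1} becomes $h_\infty(x)=\alpha u$. The distribution $\nu_1$ is normal, with mean $-\kappa x/u$ and variance $1/u^2$. So the left-hand side of \eqref{G3} is $\{1+\kappa^2[x+h_\infty(x)]^2\}/u^2$. This is less than $1$, because $0<x+h_\infty(x)\leq\alpha/2+h_\infty(\alpha/2)<0.92$.

Suppose now that $N\geq2$, and regard $Y$ as a function of the value $x$ of $G$. The negative logarithmic derivative of the density of $\nu_t$ is
\[
J_t(x)=x+t\kappa Y-(N-t)\kappa\,h_\infty(Y)\,,
\]
which is concave and strictly increasing. For any polynomial $r$, integration by parts gives $\int J_t\,r\,\dd\nu_t=\int r'\,\dd\nu_t$. Equation \eqref{G1} says that $\int N\kappa h_\infty(Y)\,\dd\nu_0=\varrho$. Taking $t=0$, with $r=1$ and then $r=x-\varrho$, we get
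\[
m_0=\varrho\,,\qquad\sigma_0^2=1-\varrho(\varrho-m_1)\,.
\]
Hence \eqref{G3} follows once we know that $\sigma_1\leq\sigma_0$ and $0<m_1<\varrho$.

Let $r_t(x)=(x-m_t)^2-\sigma_t^2$, and let $\chi_t$ be the third central moment of $\nu_t$. Let $g$ be a concave function whose chord between $m_t\pm\sigma_t$ has slope $\beta$. The product of $r_t$ and the difference between $g$ and this chord is nonpositive on $\RR$. Therefore $\int g\,r_t\,\dd\nu_t\leq\beta\chi_t$. For $g=J_t$, the integral vanishes and $\beta>0$, so $\chi_t\geq0$. For $g=\log h_\infty(Y)$, the integral is $\dd\sigma_t^2/\dd t$ and $\beta<0$. This proves $\sigma_1\leq\sigma_0$.

Since $h_\infty$ is strictly decreasing, $m_1<m_0=\varrho$. Finally, $\int J_1\,\dd\nu_1=0$ gives
\[
m_1=\kappa\int[(N-1)h_\infty(Y)-Y]\,\dd\nu_1\,.
\]
If $m_1\leq0$, the $\nu_1$-mean of $Y$ is less than $\alpha/2$. Jensen's inequality then gives $m_1\geq\kappa[(N-1)h_\infty(\alpha/2)-\alpha/2]$. The right-hand side is positive by \eqref{num}, as $N-1\geq N/2$. This contradiction shows that $m_1>0$.
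\end{proof}

\begin{proposition}\label{P:gauss}
If $n\geq2$ is fixed and $s/d\to0$, then $\PP_a$ is eventually optimal.
\end{proposition}

\begin{proof}
Here $d\to\infty$ and $p\sim da$. The density $\pi_a$ is that of $M_n$ reweighted by a nonincreasing function, so $a\leq\Ex\{M_n\}\leq n/\sqrt d$. Then \eqref{plower} shows that $a\sqrt d$ is also bounded away from zero.

Suppose that the claim fails. By Lemma~\ref{L:principle}, along a subsequence there are stationary radii $\rho$ with $S''(\rho)\geq0$. We may assume that $a\sqrt d\to\alpha'\in(0,\infty)$ and $\rho/a\to\kappa\in[0,\infty]$. Lemma~\ref{L:conc} gives $\tau=\SO(1/\sqrt d)$. If $\kappa=\infty$, then $\sigma\sqrt d\to0$ and $\rho\sqrt d\to\infty$, in contradiction with Proposition~\ref{P:max}(b).

So $\kappa<\infty$. By \eqref{stein} and \eqref{Sder}, with $Z$ having density $f$,
\begin{equation}\label{finite}
\Ex\{(1-Z^2)w'(V)\}=(d-1)a\,\Ex\{w(V)\}\,,\qquad
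\Ex\{(Z-\rho)^2w'(V)\}\geq a\,\Ex\{w(V)\}\,.
\end{equation}
Put $x=\sqrt d\,Z$ and $Y=\kappa x+\alpha'(1-\kappa^2)/2$. The density of $x$ tends to $\varphi$ and is at most $C\ee^{-x^2/8}$. Since $y(V)=1+\rho^2-2\rho Z$ and $s/d\to0$, we have, pointwise in $x$,
\[
w(V)\to\Phi^N(Y)\,,\qquad w'(V)/\sqrt d\to N\varphi(Y)\Phi^{N-1}(Y)\,.
\]
Both left-hand sides are $\SO(\ee^{|x|})$, because $y(V)\geq1/4$, $f\leq\sqrt d$ and $y(V)^{s/2-1}\leq\exp(s\rho^2/2+s\rho|Z|)$. We can therefore pass to the limit in \eqref{finite}.

The equality gives \eqref{G1} with $\alpha'$ in place of $\alpha$. Applied to the stationary radius $a$, for which $\kappa=1$, it shows that $\alpha'=\alpha$. The inequality then gives the negation of \eqref{G2}, which contradicts Lemma~\ref{L:gauss}.
\end{proof}

\subsection{$s/d\to\infty$: the logistic limit}

Let $E_1,E_2,\ldots$ be independent standard exponential variables, and let $G^{(d)}$ be an independent standard normal vector in $\RR^d$. Define
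\[
L=\sqrt{\Sigma}\;G^{(d)}\,,\qquad\Sigma=\frac{N^2}2\sum_{j\geq1}\frac{E_j}{j^2}\,.
\]
The characteristic function of $\ub^\top L$ is
\[
\prod_{j\geq1}\left[1+\frac{N^2t^2}{4j^2}\right]^{-1}=\frac{\pi Nt/2}{\sinh(\pi Nt/2)}\,.
\]
So $\ub^\top L$ has the logistic c.d.f.\ $H_n(x)=1/(1+\ee^{-2x/N})$. This is the known representation of the logistic distribution as a normal scale mixture \cite{AM}.

\begin{theorem}\label{Th:logistic}
Fix $n\geq2$ and let $s/d\to\infty$, where $d\geq3$ may vary.

(i) The minimum of $D_{\mu,s}(\PP^{[n]})$ over all $\PP$ tends to $\ell_n=\Gamma^2((n+1)/2)/\Gamma(n)$.

(ii) If $X$ has an optimal spherically symmetric distribution, then $s\,\ub^\top X$ converges in distribution to $H_n$. For fixed $d$, $sX$ converges in distribution to $L$.

(iii) For each fixed $m$, the least expected distortion among mixtures of $m$ distributions $\PP_{a_j}$, $a_j\geq0$, has lower limit strictly greater than $\ell_n$. In particular, eventually no such mixture is optimal.
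\end{theorem}

\begin{proof}
Let $X$ have any spherically symmetric distribution $\PP$, and let $H$ be the c.d.f.\ of $s\,\ub^\top X$. We have $\|\ub-X\|\geq(1-\ub^\top X)_+$, and $H(-x)=1-H(x)$ almost everywhere. Hence
\begin{align*}
D_{\mu,s}(\PP^{[n]})&\geq\int_{-\infty}^s(1-x/s)^{s-1}H^n(x)\,\dd x\\
&\geq\int_0^s\left\{(1-x/s)^{s-1}H^n(x)+(1+x/s)^{s-1}[1-H(x)]^n\right\}\dd x\,.
\end{align*}
Given a sequence of such distributions, Helly's theorem provides a subsequence along which $H$ converges almost everywhere to some $\bar H$. By Fatou's lemma, along this subsequence,
\begin{equation}\label{fatou}
\liminf D_{\mu,s}(\PP^{[n]})\geq\int_0^\infty\left\{\ee^{-x}\bar H^n(x)+\ee^x[1-\bar H(x)]^n\right\}\dd x\,.
\end{equation}
For each $x$, the integrand is strictly convex in $\bar H(x)$, with its minimum at $H_n(x)$. The right-hand side is thus at least
\[
\int_{-\infty}^\infty\ee^{-x}H_n^n(x)\,\dd x=\frac N2\int_0^1t^{N/2}(1-t)^{N/2-1}\,\dd t=\ell_n\,,
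\]
with equality only if $\bar H=H_n$ almost everywhere.

For the upper bound, let $L^K=\sqrt{\min\{\Sigma,K\}}\,G^{(d)}$ and use the quantiser $L_i^K/s$, $i=1,\ldots,n$, formed from independent copies. From $1+t\leq\ee^t$,
\[
\min_i\|\ub-L_i^K/s\|^s\leq\exp\Big(-\max_i\ub^\top L_i^K\Big)\,\exp\Big(\sum_i\|L_i^K\|^2/(2s)\Big)\,.
\]
The first factor is square integrable, with a distribution that depends on neither $d$ nor $s$. The second is at least $1$ and has second moment at most $(1-2K/s)^{-nd/2}\to1$, so it tends to $1$ in $L_2$. The upper limit of the minimum distortion is therefore at most $\Ex\{\exp(-\max_i\ub^\top L_i^K)\}$. The variable in this expectation is dominated by $1+\exp(-\max_i\ub^\top L_i)$, and $\Ex\{\exp(-\max_i\ub^\top L_i)\}=\ell_n$. Letting $K\to\infty$ proves (i).

By the equality case in \eqref{fatou}, any sequence of spherically symmetric distributions with distortion tending to $\ell_n$ has $H\to H_n$. Spherical symmetry and the Cram\'er--Wold theorem give (ii).

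If (iii) failed, some sequence of mixtures of $m$ spheres would have $H\to H_n$. Each such $H$ is a mixture of the distributions of $b_j\sqrt d\,Z$, $j=1,\ldots,m$. Pass to a subsequence along which the weights converge and each $b_j$ converges in $[0,\infty]$. The density of $\sqrt d\,Z$ is at most $C\ee^{-x^2/8}$ for all $d\geq3$. By tightness, the components with $b_j\to\infty$ have vanishing weight. The other components have uniformly sub-Gaussian tails. The limit then has sub-Gaussian tails, which $H_n$ does not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}(i)]
If no $c$ existed, there would be triples with $s/(dn^2)\to0$ for which $\PP_{a^*}$ is not optimal. If no $C$ existed, there would be triples with $s/(dn^2)\to\infty$ for which it is optimal. In either case $n$ is bounded, by Theorem~\ref{Th:main}(ii), and may be taken constant. The first case then contradicts Proposition~\ref{P:gauss}. The second contradicts Theorem~\ref{Th:logistic}(iii) with $m=1$.
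\end{proof}

\begin{remark}
For $s=2$, \cite[Corollary~2.1]{PZ} gives $D_{\mu,2}(\PP_{a^*}^{[n]})=1-\Ex^2\{M_n\}$. By Theorem~\ref{Th:main}(i), when $d\geq3$ and $dn^2$ exceeds an absolute constant, every distribution $\PP$ on $\RR^d$ satisfies
\[
D_{\mu,2}(\PP^{[n]})\geq1-\Ex^2\{M_n\}\,.
\]
The expected error of $\PP_{a^*}$ is the same at all unit vectors. So, whenever it is optimal, it also minimises the worst-case expected error over unit vectors among all random quantisers.\fin
\end{remark}

\section{Conclusions}\label{S:conclusion}

For the spherical measure with $d\geq3$ and $s\geq2$, no other choice of sampling distribution improves on the single-sphere quantiser of \cite{PZ} until $s$ is of order $dn^2$, and some choice always does beyond that order. For large $n$, the transition is at $\theta_dn^2$, where a point at the origin becomes more useful than another point on the sphere. For fixed $n$ and $s/d\to\infty$, the optimum is instead asymptotically logistic.

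The constants $c$, $C$ and $n_0$ come from compactness arguments and are not explicit. We therefore do not identify the finitely many exceptional pairs $(d,n)$ for a given $s$, even for $s=2$. Nor do we quantify the efficiency lost by a single sphere beyond the transition. The cases $d=2$ and $s<2$ are not covered, since the densities $\pi_\rho$ need not be log-concave there.

\end{document}
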